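# Incremental Learning with Few Permanent Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner with bounded example memory ($Bem$) may keep all of its stored examples forever. A learner with temporary example memory ($Tem$) may keep none forever. This paper asks *how many* examples have to be kept forever, and whether further temporary memory can lower that number. All inclusions among the resulting criteria are determined, both for arbitrary and for indexable classes of languages.

For arbitrary classes there is no trade-off: $k$ permanent examples can*not* be replaced by $k-1$ permanent examples and unlimited temporary memory. For indexable classes, *one* permanent example and unlimited temporary memory always suffice. With *bounded* temporary memory, however, even an indexable class may need all $k$. The last result rests on a lemma about memory-bounded automata reading the vertices of a random tournament.

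Oracles are also considered. Some low oracle reduces the number of permanent examples to one for every class. The oracles that reduce it to zero are exactly the high ones.

*Key words:* Inductive inference, incremental learning, temporary memory, tournaments, Turing degrees

---

An incremental learner carries two things from one step to the next: its conjecture and a store of examples. In the $Bem_k$ model of Lange and Zeugmann [LZ96], the store has $k$ cells, and nothing obliges the learner ever to vacate one. Jain, Lange, Moelius, and Zilles [JLMZ10] added this obligation and called the result $Tem$-learning. They found an indexable class that can be learned with a single cell, but by no $Tem$-learner, however large its store.

That theorem shows that *one* example may have to be kept forever. It does not say whether a second is ever needed. Conceivably, a single permanent example, assisted by enough temporary ones, could do the work of any number. We therefore bound the size of the store and the number of *permanent* examples separately, and ask whether one resource can be traded for the other.

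The answer has three parts.

- In general, no trade is possible (Theorem 7).
- For indexable classes, all permanent examples but one can be traded for an unbounded store (Theorem 11).
- For some indexable classes, not even one can be traded for a bounded store, whatever the bound (Theorem 14).

The third part is the hardest to prove, because a stored example can serve as a code for many discarded ones. Section 5 then shows that computing power can replace permanence, and that the last permanent example is strictly harder to remove than all the others together (Theorems 15 and 16).

The closest earlier results are Theorems 17 and 23 of [JLMZ10]. The former is the case $k=1$ of Theorem 7. The latter removes all permanent examples for classes of infinite languages. Ideas from both proofs are reused below. Other work has considered ordinal bounds on the growth of the store [CJS12], sliding windows and buffers in language generation [KMSV26], and retention deadlines in statistical estimation [ILMS24]. The number of examples that are never released does not seem to have been studied.

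## 1 Preliminaries

Notation mostly follows [JLMZ10]. For computability theory, see [Soa87].

A *language* is a subset of $\mathbb N$. $W_p$ is the $p$-th r.e. set in an acceptable numbering, and $W_p^s$ is the finite part enumerated by stage $s$. By *padding*, finite information can be written recoverably into an index without changing the set it denotes. A class is *indexable* iff it equals $\{L_i\mid i\in\mathbb N\}$ for uniformly decidable sets $L_i$.

The *content* of a sequence over $\mathbb N\cup\{\#\}$ is the set of numbers in it, and $\#$ is called a *pause*. A *text* for $L$ is an infinite sequence with content $L$. The initial segment of $t$ of length $n$ is $t[n]$. Logarithms are binary. We often use that a set of size $m$ has at most $(m+1)^a$ subsets of size at most $a$.

A set $A$ is *high* iff $\emptyset''\le_T A'$, and *low* iff $A'\le_T\emptyset'$. It has *PA degree* iff every infinite computable binary tree has an $A$-computable infinite path. Let
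$$E_e=\{0\}\cup\{s+1\mid W_e^{s+1}\ne W_e^s\}.$$
These sets are uniformly decidable, and $E_e$ is finite iff $W_e$ is.

**Theorem 1**

(a) (Martin [Mar66]) If $A$ is high, then $A$ computes a *dominant* function $g$: for each total computable $f$, $g(n)\ge f(n)$ for almost all $n$.

(b) (See [Soa87].) If $h$ is total and $A$-computable, and $\lim_s h(e,s)$ is $1$ for finite $E_e$ and $0$ for infinite $E_e$, then $A$ is high.

(c) (Jockusch and Soare [JS72]) Some low set has PA degree.

Part (b) combines the limit lemma with the $\Sigma_2$-completeness of finiteness.

**Definition 2 (cf. [Gol67, LZ96])** A *state* is a pair $\langle j,X\rangle$ of a *conjecture* $j\in\mathbb N$ and a finite *memory* $X\subseteq\mathbb N$. A *learner* $M$ consists of an initial state with empty memory and a partial function that maps a state $\langle j,X\rangle$ and a datum $x$ to a state $\langle j',X'\rangle$ with $X'\subseteq X\cup\{x\}$. The state reached on a finite sequence $\sigma$ is written $M(\sigma)$.

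$M$ *identifies* a class $\mathcal L$ iff, on each text for each $L\in\mathcal L$, all states of $M$ are defined and its conjectures converge to an index for $L$.

Two observations will be used repeatedly. First, a pause cannot enlarge the memory. Hence:

> (P) If $M(\sigma)$ stores at most $m$ examples, and the conjecture stays the same during the next $m+1$ pauses, then further pauses leave the state $M(\sigma\cdot\#^{m+1})$ unchanged.

Second, call $\sigma$ *stable on* $D$ iff no extension of $\sigma$ by members of $D\cup\{\#\}$ changes the conjecture of $M$. Suppose that $D$ is finite and that $M$ is defined on all these extensions. Then, using $M$, one can decide stability and, if it fails, find an offending extension. Indeed, only finitely many states have the conjecture of $M(\sigma)$ and a memory within $content(\sigma)\cup D$, so the search is finite.

## 2 Permanent example memory ($Pem$) learning

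The following definition separates the two resources. The symbol $*$ means "no bound" and counts as larger than every number.

**Definition 3** An example is *permanent* for $M$ on $t$ iff it is in the memory of $M(t[n])$ for almost all $n$.

Let $a\in\mathbb N\cup\{*\}$ and $b\in\mathbb N^+\cup\{*\}$, with $a\le b$. Then $\mathcal L\in Pem_{a,b}Txt$ iff some partial computable learner identifies $\mathcal L$ and, on each text for a member of $\mathcal L$,

(i) has at most $a$ permanent examples, and

(ii) never stores more than $b$ examples at once.

$Pem_{a,b}Txt[A]$ is defined likewise with partial $A$-computable learners. Their conjectures are still ordinary $W$-indices.

The known models are the extreme cases. By definition, $Pem_{b,b}Txt=Bem_bTxt$, and by [JLMZ10, Proposition 14], $Pem_{0,b}Txt=Tem_bTxt$. The largest criterion, $Bem_*Txt$, coincides with set-driven learning [KS95]. The following separations are known.

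**Theorem 4 (Jain, Lange, Moelius, and Zilles [JLMZ10, Theorems 15 and 17])**

(a) For each $b\in\mathbb N^+$, some indexable class is in $Tem_{b+1}Txt-Bem_bTxt$.

(b) Some indexable class is in $Bem_1Txt-Tem_*Txt$.

The main result of this paper is the complete list of inclusions. Its proof is assembled at the end of Section 4.

**Theorem 5** Let $(a,b)$ and $(a',b')$ be as in Definition 3.

(a) $Pem_{a,b}Txt\subseteq Pem_{a',b'}Txt$ iff $a\le a'$ and $b\le b'$.

(b) Every indexable class in $Pem_{a,b}Txt$ is in $Pem_{a',b'}Txt$ iff
$$[a\le a'\wedge b\le b']\ \vee\ [a'\ge1\wedge b'=*].$$

Figure 1 displays the answer to the opening question, together with the results on oracles.

| classes | oracle | memory bounded by some constant | unbounded memory |
|---|---|:---:|:---:|
| arbitrary | none | $k$ | $k$ |
| indexable | none | $k$ | $1$ |
| arbitrary | PA, not high | $k$ | $1$ |
| arbitrary | high | not determined here | $0$ |

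Fig. 1. The number of permanent examples needed, in the worst case, for a class in $Bem_kTxt$.

## 3 $Pem$-learning of arbitrary classes

All lower bounds below use one family of finite languages. As in the proof of Theorem 4(b), a special element may arrive late and test what the learner remembers.

A *tournament* is a finite set of vertices in which, of any two, exactly one *beats* the other. Fix a computable sequence of tournaments $T_s$ on $\{0,\dots,s\}$. Their choice will matter only from Theorem 14 on.

Fix $k\in\mathbb N^+$. An *ordinary example* is a tuple $(e,s,c,v)$ with $c<k$ and $v\le s$. Its components are its *tag*, *level*, *track*, and *vertex*. It *beats* $(e',s',c',v')$ iff $c=c'$ and either $s>s'$, or $s=s'$ and $v$ beats $v'$ in $T_s$. No two examples beat each other.

A *leader* of a finite set $F$ of ordinary examples is a member that beats all other members on its track. Two such sets $F_0,F_1$ *conflict* iff, on some track, both have leaders and these are different. For each conflicting pair there is a further example $q(F_0,F_1)$, called a *query*. Ordinary examples and queries are coded effectively by distinct numbers. Let
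$$\mathcal Q_k=\bigl\{F_j\cup\{q(F_0,F_1)\}\ \big|\ F_0,F_1\text{ conflict},\ j\in\{0,1\}\bigr\}.$$
This class is indexable. Finally, let $\rho(m)$ be the least $r$ with $r^k>(m+kr+1)^{k-1}$.

**Lemma 6**

(a) Let $(B_e)_{e\in\mathbb N}$ be uniformly r.e., where $B_e$ is a nonempty set of ordinary examples with tag $e$. Then $\mathcal Q_k\cup\{B_e\mid e\in\mathbb N\}\in Bem_kTxt$.

(b) Any learner $M$ that identifies $\mathcal Q_k$ is defined on all finite sequences of ordinary examples and pauses.

(c) Let $M$ be as in (b), and let $r=\rho(m)$. Consider $r^k$ such sequences with pairwise conflicting contents. Suppose that $M$ has the same conjecture on all of them, and that its memories on them lie within one set of size at most $m+kr$. Then one of these memories has at least $k$ elements.

*Proof.* (a) The learner has one cell per track. An ordinary example enters its cell iff the cell is empty or the example beats the occupant. Until a query appears, the learner conjectures $B_e$, where $e$ is the first tag seen. A query $q=q(F_0,F_1)$ is recorded by padding. From then on, the conjecture is $F_0\cup\{q\}$ if all leaders of $F_0$ are stored, and $F_1\cup\{q\}$ otherwise. On a text for $F_j\cup\{q\}$, each leader of $F_j$ is stored on arrival and is never displaced. Hence the conjectures converge correctly.

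(b) Let $F$ be the content of the sequence. Take $x_0,x_1$ on track $0$, with distinct levels above all levels in $F$. Then $F\cup\{x_0\}$ and $F\cup\{x_1\}$ conflict, so the sequence begins a text for a member of $\mathcal Q_k$.

(c) Otherwise, by the definition of $\rho$, two of the sequences, say $\sigma_0$ and $\sigma_1$, lead to the same state. Let $q$ be the query for their contents. Then $\sigma_0\cdot q\cdot\#^\infty$ and $\sigma_1\cdot q\cdot\#^\infty$ are texts for different members of $\mathcal Q_k$ on which $M$ has the same final conjecture. □ (*Lemma 6*)

The next theorem says that no amount of temporary memory makes up for one missing permanent example.

**Theorem 7** For each $k\in\mathbb N^+$, $Bem_kTxt-Pem_{k-1,*}Txt\neq\emptyset$.

*Proof.* Let $(M_e)_{e\in\mathbb N}$ be an effective list of all partial computable learners. Given $e$, let $\sigma_0$ consist of the single example $(e,0,0,0)$, and go to stage $0$.

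> Begin stage $n$.
>
> 1. Compute $M_e(\sigma_n)=\langle j,X\rangle$. Let $r=\rho(|X|)$, and let $s$ be the largest level in $\sigma_n$.
> 2. For each $u=(u_0,\dots,u_{k-1})\in\{1,\dots,r\}^k$, let $\tau_u$ consist of the $k$ examples $(e,s+u_c,c,0)$, $c<k$, followed by $|X|+k+1$ pauses. Run $M_e$ on each $\sigma_n\cdot\tau_u$.
> 3. If the conjecture changes during some $\tau_u$, let $\sigma_{n+1}=\sigma_n\cdot\tau_u$ for the first such $u$, and go to stage $n+1$.
> 4. Otherwise, choose $u$ so that the memory of $M_e(\sigma_n\cdot\tau_u)$ is as large as possible, let $\sigma_{n+1}=\sigma_n\cdot\tau_u$, and halt.
>
> End stage $n$.

Let $B_e$ be the union of the contents of those $\sigma_n$ that become defined. By Lemma 6(a), $\mathcal L=\mathcal Q_k\cup\{B_e\mid e\in\mathbb N\}$ is in $Bem_kTxt$.

Suppose that $M_e$ identifies $\mathcal L$. By Lemma 6(b), all computations in steps 1 and 2 terminate. There cannot be infinitely many stages, for then $\bigcup_n\sigma_n$ would be a text for $B_e$ with infinitely many changes of conjecture. So some stage $n$ reaches step 4.

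In that stage, the contents of the sequences $\sigma_n\cdot\tau_u$ conflict pairwise. All these sequences yield the conjecture $j$, and their memories are drawn from $X$ and the $kr$ new examples. By Lemma 6(c), $M_e(\sigma_{n+1})$ stores at least $k$ examples. By (P), these are permanent on $\sigma_{n+1}\cdot\#^\infty$, which is a text for $B_e$. □ (*Theorem 7*)

## 4 $Pem$-learning of *indexable* classes

In the preceding proof, membership in $B_e$ is settled only after the learner has reacted. This section shows that the undecidability is essential if memory is unbounded, but not if memory is bounded.

The positive result starts from the passage to set-driven learners due to Kinber and Stephan. A proof is included to supply the exact form needed.

**Lemma 8 (cf. [KS95])** Let $\mathcal L\in Bem_*Txt$. There is a partial computable $S$, defined on all finite subsets of members of $\mathcal L$, with the following property. Each $L\in\mathcal L$ has a finite subset $D_L$ such that $W_{S(D_L)}=L$ and $S(C)=S(D_L)$ for all finite $C$ with $D_L\subseteq C\subseteq L$.

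*Proof.* Let $M$ witness $\mathcal L\in Bem_*Txt$, and list all finite sequences as $\sigma_0,\sigma_1,\dots$. Given $C$, look for the least $n\le|C|$ such that $content(\sigma_n)\subseteq C$ and $\sigma_n$ is stable on $C$. Let $S(C)$ be the conjecture of $M(\sigma_n)$, or an index for $C$ if there is no such $n$.

A sequence with content in $L\in\mathcal L$ that is stable on $L$ yields an index for $L$, since it extends to a text for $L$. So $D_L=L$ works for finite $L$.

For infinite $L$, such a sequence exists by the locking sequence lemma [BB75]. Let $\sigma_n$ be the first. Choose a finite $D_L\subseteq L$ with at least $n$ elements that contains $content(\sigma_n)$ and witnesses the instability of all earlier sequences with content in $L$. □ (*Lemma 8*)

Intuitively, the learner below always knows the set $C$ of examples seen. Once $C$ contains an initial segment of an agreed list, the learner drops that segment, except for its last term, which serves as a bookmark. This adapts the learner in [JLMZ10, Theorem 23]. The new difficulty is to choose the list so that a *finite* language is also reduced to its bookmark. Since this will be done in three ways, the choice is made a parameter.

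**Definition 9** Let $\mathcal L\ne\emptyset$ and $S$ be as in Lemma 8. A *guide* consists of the following.

(i) For each finite $H$ and each $i\in\mathbb N$, a finite or infinite *list* $y_1,y_2,\dots$ of distinct numbers outside $H$. The term $y_n$ is a partial computable function of $(H,i,n)$.

(ii) A procedure $G$ that halts on $(H,i,C)$ whenever $H\subsetneq C$ and $C$ is a finite subset of a member of $\mathcal L$. It answers *clear*, *restart*, or a number $r$ such that $y_1,\dots,y_r$ exist and lie in $C$.

A guide determines a learner $M_G$. Its conjecture is $S(H)$, padded with a triple $(H,i,z)$. Let $y_1,y_2,\dots$ be the list for $(H,i)$, and put $y_0=z$. The memory $X$ always satisfies one of two conditions: either $X=\emptyset$ and $C=H$, or $z\in H\subseteq C$ and, for some $r\ge0$,
$$y_1,\dots,y_r\in C\quad\text{and}\quad X=\bigl(C-H-\{y_1,\dots,y_r\}\bigr)\cup\{y_r\}.\tag{1}$$
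In the latter case, $r$ is the least $n$ with $y_n\in X$. So $r$ and $C$ can be computed from the state.

Initially, $(H,i,z)=(\emptyset,0,0)$. Pauses and members of $C$ are ignored. Any other example $x$ is added to $C$, and the first applicable rule is used.

1. If $G(H,i,C)=\textit{clear}$, then set $(H,i,z)\leftarrow(C,i+1,x)$ and $X\leftarrow\emptyset$.
2. If $G(H,i,C)=\textit{restart}$, or $X=\emptyset$, or $S(C)\ne S(H)$, then set $(H,i,z)\leftarrow(C,i+1,x)$ and $X\leftarrow\{x\}$.
3. Otherwise, replace $r$ by $\max\{r,G(H,i,C)\}$ and define $X$ by (1).

Rule 3 is legal because each member of $C-H-\{y_1,\dots,y_r\}$, for the old $r$, is either $x$ or already stored. If the guide is computable relative to $A$, then so is $M_G$.

**Lemma 10** Run $M_G$ on a text for $L\in\mathcal L$.

(a) Let $L$ be finite. Then $M_G$ converges to an index for $L$. Its final memory is empty if no rule is used or the last rule used is rule 1. It is a singleton if the last rule used is rule 2, or rule 3 with answer $|L-H|$.

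(b) Let $L$ be infinite, and suppose that almost all answers of $G$ are numbers. Then $M_G$ converges to an index for $L$. If, moreover, the final list enumerates $L-H$ and the answers are unbounded, then no example is permanent.

*Proof.* After every step, $S(H)=S(C)$. For finite $L$, the state is constant once $C=L$, and (a) can be read off the rules.

In (b), rule 1 eventually ceases to be used. After that, $X$ is nonempty from the next new example on. Since $S(C)$ converges, eventually only rule 3 is used, and the conjecture is constant and correct. Under the further assumptions, $r$ tends to infinity, and every example stored is some $y_n$. It is absent whenever $r>n$. □ (*Lemma 10*)

**Theorem 11** Every indexable class in $Bem_*Txt$ is in $Pem_{1,*}Txt$.

*Proof.* Let $(L_i)_{i\in\mathbb N}$ be a uniformly decidable listing of the class in which each member occurs infinitely often. The list for $(H,i)$ is $L_i-H$ in increasing order.

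If $C\not\subseteq L_i$, then $G(H,i,C)$ is *restart*. Otherwise, $G$ searches in parallel for

- ($\alpha$) a stage by which $W_{S(H)}$ has enumerated all of $L_i\cap\{0,\dots,\max C\}$;
- ($\beta$) a finite $F$ with $H\subseteq F\subseteq L_i$ and $S(F)\ne S(H)$.

One search succeeds: if ($\beta$) fails, then $S(H)=S(H\cup D_{L_i})$ is an index for $L_i$. If ($\beta$) succeeds first, the answer is *restart*. Otherwise, it is the largest $r$ with $y_1,\dots,y_r\in C$.

Let the target $L$ be finite, and suppose that the last rule used is rule 3. Then $L\subseteq L_i$ and, by ($\alpha$),
$$L_i\cap\{0,\dots,\max L\}\subseteq W_{S(H)}=W_{S(L)}=L.$$
Thus $L-H$ forms an initial segment of the list, and the answer is $|L-H|$. By Lemma 10(a), every finite target is identified with at most one permanent example.

Let $L$ be infinite, and suppose that *restart* is answered infinitely often. Then $i$ takes every value and $H$ exhausts $L$. So, after some use of rule 2, $L_i=L$ and $D_L\subseteq H$. From then on only rule 3 can apply, a contradiction.

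By Lemma 10(b), $(H,i)$ therefore reaches a final value. All later consistency tests and searches ($\alpha$) succeed, so $L\subseteq L_i\subseteq W_{S(H)}=L$. Hence the final list enumerates $L-H$ and the answers are unbounded, and no example is permanent. □ (*Theorem 11*)

It remains to show that this learner's unbounded memory cannot be avoided. Two combinatorial lemmas are needed.

A vertex *beats a set* iff it beats every member. For a tournament with $N\ge2$ vertices, let $d=\lfloor\log N\rfloor$. Call the tournament *good* iff the following hold.

- (G1) Each set of at most $d/2$ vertices is beaten by at least $\sqrt N/4$ vertices.
- (G2) For any $d^3$ pairwise disjoint sets of at most $\log d$ vertices each, at most $d^4$ vertices beat none of the sets.

The first lemma is a routine extension of an argument of Erdős [Erd63].

**Lemma 12** For all sufficiently large $N$, there is a good tournament with $N$ vertices.

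*Proof.* Orient the edges independently and uniformly at random.

The number of vertices beating a fixed set of at most $d/2$ vertices is binomial with mean at least $(N-d)/\sqrt N\ge\sqrt N/2$. By the Chernoff bound, it is below $\sqrt N/4$ with probability at most $\exp(-\sqrt N/16)$. There are at most $(N+1)^d$ such sets, so (G1) fails with probability $o(1)$.

Next, fix $d^3$ sets as in (G2) and $d^3$ vertices outside their union. Each of the vertices beats each of the sets with probability at least $1/d$, and these $d^6$ events are independent. So the probability that none occurs is at most $\exp(-d^5)$. The sets and vertices can be chosen in $\exp(O(d^4\log d))$ ways. Hence, with probability $1-o(1)$, for every choice of sets, fewer than $d^3$ vertices outside their union beat none of them. The union has at most $d^3\log d$ vertices, which gives (G2). □ (*Lemma 12*)

A *$b$-automaton* over a set $V$ has as its states certain sets of size at most $b$, not necessarily contained in $V$. For each state $Y$ and each $v\in V$, it has a next state $Y\cdot v\subseteq Y\cup\{v\}$. This notation extends to words over $V$.

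Intuitively, the second lemma says that such an automaton can be shown *every* vertex and still be unable to rule out that everything it saw is beaten by a single vertex.

**Lemma 13** For all $b,r\in\mathbb N^+$, there is an $N_0$ with the following property. Let $V$ be a good tournament with $N\ge N_0$ vertices, and let $Y$ be a state of a $b$-automaton over $V$. Then there is a state $Z$ such that

(i) $Z=Y\cdot w$ for a word $w$ containing every vertex;

(ii) for each of at least $r$ vertices $u$, $Z=Y\cdot w_u$ for a word $w_u$ whose content is beaten by $u$.

*Proof.* Let $\eta=2^{-4b}$. Choose $\ell>b$ so large that, with $Q=(b+\ell+1)^b$,
$$Q(1-\eta)^{\ell-b}<1/2.\tag{2}$$
Below, $N$ is sufficiently large in terms of $b$, $\ell$, and $r$. In particular, $\ell\le\log d$.

Call a word *narrow* iff it has at most $\ell$ distinct letters. Call a pair of states $(Y,Z)$ *flexible* iff there are $d^3$ narrow words $w$ leading from $Y$ to $Z$, repetitions allowed, whose sets $content(w)-Z$ are pairwise disjoint.

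*Claim 1.* For each state $Y$ and each nonempty $U\subseteq V$, there is a state $Z$ such that

- (a) some word leading from $Y$ to $Z$ misses at most $\eta|U|$ members of $U$;
- (b) some narrow word leads from $Y$ to $Z$;
- (c) if $|U|\ge d^4$, then $(Y,Z)$ is flexible.

*Proof of Claim.* For each $Z$ reachable from $Y$, fix a word leading there that misses as few members of $U$ as possible. Let $U(Z)$ be the set of members missed.

If $(Y,Z)$ is not flexible, take a longest list of narrow words from $Y$ to $Z$ whose sets $content(w)-Z$ are pairwise disjoint, and let $P(Z)$ be the union of these sets. Then $|P(Z)|\le\ell d^3$ and $P(Z)\cap Z=\emptyset$. Every narrow word from $Y$ to $Z$ contains a member of $P(Z)$, since otherwise it could be appended to the list.

Now draw $v_1,\dots,v_\ell$ independently and uniformly from $U$. Among the states reachable from $Y$ using only these letters, choose $Z$ with $|U(Z)|$ least. Then (b) holds. Moreover,
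$$v_i\notin U(Z)\quad\text{for all }i.\tag{3}$$
Otherwise, appending $v_i$ to the word fixed for $Z$ would show that $|U(Z\cdot v_i)|<|U(Z)|$.

The rest is the union bound familiar from sample compression [LW86]. We have $Z=Y'\cup\{v_i\mid i\in I\}$ for some $Y'\subseteq Y$ and $I\subseteq\{1,\dots,\ell\}$ with $|Y'|+|I|\le b$. There are at most $Q$ such pairs $(Y',I)$. Fix one, and condition on the $v_i$ with $i\in I$. This determines a candidate $Z'$ for $Z$, while the other $v_i$ remain independent and uniform. Candidates that are not states reachable from $Y$ can be disregarded.

If $|U(Z')|>\eta|U|$, then, by (3), $Z=Z'$ has conditional probability at most $(1-\eta)^{\ell-b}$. If $(Y,Z')$ is not flexible, then $Z=Z'$ requires some $v_i\in P(Z')$, necessarily with $i\notin I$. This has conditional probability at most $\ell^2d^3/|U|$.

Sum over the pairs $(Y',I)$. By (2), (a) fails with probability less than $1/2$. Also, (c) fails with probability at most $Q\ell^2/d<1/2$. So some outcome satisfies (a) through (c). □ (*Claim 1*)

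Put $Y_0=Y$ and $U_0=V$. While $U_i\ne\emptyset$, apply Claim 1 to $Y_i$ and $U_i$. Let $Y_{i+1}$ be the resulting state, and let $U_{i+1}$ be the part of $U_i$ missed by the word in (a). The process ends after $m\le(d+1)/(4b)+1$ steps. Concatenating the words from (a) shows that $Z=Y_m$ satisfies (i).

Call step $i$ *large* if $|U_i|\ge d^4$, and *small* otherwise. At most $\log d+1$ steps are small. Let $F$ consist of the vertices in $Y_{i+1}$ for each large step $i$, together with the letters of the narrow word from (b) for each small step. Then
$$|F|\le bm+\ell(\log d+1)\le (d+1)/4+b+\ell(\log d+1)\le d/2 .$$
By (G1), at least $\sqrt N/4$ vertices beat $F$. For each large step, discard those vertices that beat none of the $d^3$ sets witnessing its flexibility. By (G2), at least $\sqrt N/4-md^4\ge r$ vertices remain.

For each remaining $u$ and each step $i$, some word whose content is beaten by $u$ leads from $Y_i$ to $Y_{i+1}$. Concatenating these words gives (ii). □ (*Lemma 13*)

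From now on, $T_s$ is the first good tournament on $\{0,\dots,s\}$, or the first tournament on this set if none is good. Let
$$B_{e,s}=\{(e,s,c,v)\mid c<k,\ v\le s\},\qquad B_e=\bigcup_{s\in E_e}B_{e,s},\qquad \mathcal L_k=\mathcal Q_k\cup\{B_e\mid e\in\mathbb N\}.$$

**Theorem 14** For each $k\in\mathbb N^+$, $\mathcal L_k$ is an indexable class in $Bem_kTxt$, and $\mathcal L_k\notin Pem_{k-1,b}Txt$ for every finite $b$. More strongly, if $\mathcal L_k\in Pem_{k-1,b}Txt[A]$ for some finite $b$, then $A$ is high.

*Proof.* The sets $B_e$ are uniformly decidable, so $\mathcal L_k$ is indexable. It is in $Bem_kTxt$ by Lemma 6(a).

Let $M$ witness $\mathcal L_k\in Pem_{k-1,b}Txt[A]$. Put $r=\rho(b)$. Choose $s_0$ such that, for all $s\ge s_0$, $T_s$ is good and large enough for Lemma 13.

*Claim 1.* Suppose that $E_e$ is finite, $s=\max E_e\ge s_0$, and $content(\sigma)=B_e-B_{e,s}$. Then $\sigma$ is not stable on $B_{e,s}$.

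*Proof of Claim.* Suppose otherwise. Then, on extensions of $\sigma$ by members of $B_{e,s}$ and pauses, the memory determines the state. For each $c<k$, these memories form a $b$-automaton over track $c$ of $B_{e,s}$, which is a copy of $T_s$.

Let $Z_0$ be the memory of $M(\sigma)$. Apply Lemma 13 to tracks $c=0,\dots,k-1$ in turn, starting each time from $Z_c$. This yields a memory $Z_{c+1}$ and the following words over track $c$, all leading from $Z_c$ to $Z_{c+1}$:

- a word $w_c$ containing the whole track;
- for each $x$ in some set $R_c$ of $r$ examples on the track, a word $w_{c,x}$ whose content is beaten by $x$.

For $u=(u_0,\dots,u_{k-1})\in R_0\times\dots\times R_{k-1}$, let $\tau_u=u_0\cdots u_{k-1}\cdot\#^{b+1}$. Then
$$M(\sigma\cdot w_{0,u_0}\cdots w_{k-1,u_{k-1}}\cdot\tau_u)=M(\sigma\cdot w_0\cdots w_{k-1}\cdot\tau_u).\tag{4}$$

The content of the sequence on the left has leaders $u_0,\dots,u_{k-1}$, so these $r^k$ contents conflict pairwise. All memories in (4) lie within $Z_k\cup R_0\cup\dots\cup R_{k-1}$, a set of size at most $b+kr$. By Lemma 6(c), for some $u$, the memory in (4) has at least $k$ elements.

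The sequence on the right has content $B_e$. Continued by pauses, it is a text for $B_e$ on which, by (P), $M$ has at least $k$ permanent examples. This is a contradiction. □ (*Claim 1*)

Given $e$, use $A$ to compute sequences $\sigma_s$ and values $h(e,s)$, starting from the empty sequence $\sigma_0$.

- If $s\notin E_e$, let $\sigma_{s+1}=\sigma_s$ and $h(e,s)=h(e,s-1)$. (Recall that $0\in E_e$.)
- If $s\in E_e$, decide whether $\sigma_s$ is stable on $B_{e,s}$. Let $h(e,s)=0$ if it is stable and $s\ge s_0$, and let $h(e,s)=1$ otherwise. If it is not stable, first extend it over $B_{e,s}\cup\{\#\}$ so as to change the conjecture. In either case, append all of $B_{e,s}$ to obtain $\sigma_{s+1}$.

If $E_e$ is finite, then $\lim_sh(e,s)=1$ by Claim 1. If $E_e$ is infinite, then $\bigcup_s\sigma_s$ is a text for $B_e$. Since $M$ converges on it, instability is found only finitely often, and $\lim_sh(e,s)=0$. By Theorem 1(b), $A$ is high. □ (*Theorem 14*)

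*Proof of Theorem 5.* The stated conditions are sufficient by Definition 3 and Theorem 11.

If $b>b'$, then Theorem 4(a) gives an indexable class in $Tem_{b'+1}Txt-Bem_{b'}Txt$, and hence in $Pem_{a,b}Txt-Pem_{a',b'}Txt$.

If $a>a'$, put $k=a'+1$, so that $Bem_kTxt\subseteq Pem_{a,b}Txt$. Theorem 7 then completes (a). For (b), use Theorem 14 if $b'$ is finite, and Theorem 4(b) if $a'=0$. □ (*Theorem 5*)

## 5 $Pem$-learning with oracles

The first result of this section determines how much computing power is needed to overcome Theorem 4(b). Write $Tem_bTxt[A]$ for $Pem_{0,b}Txt[A]$.

**Theorem 15** For each set $A$, the following are equivalent.

(a) $A$ is high.

(b) $Bem_*Txt\subseteq Tem_*Txt[A]$.

(c) Every indexable class in $Bem_1Txt$ is in $Tem_*Txt[A]$.

*Proof.* (a) ⇒ (b). Let $g\le_TA$ be dominant, and let $\mathcal L$ and $S$ be as in Definition 9. For $(H,i)$, use the *standard list* for $H$: the members of $W_{S(H)}-H$ in order of enumeration, with ties broken by size. This list is empty if $S(H)$ is undefined.

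$G(H,i,C)$ is *clear* if $W_{S(C)}^{g(\max C)}$ has no element above $\max C$. Otherwise, it is the largest $r$ with $y_1,\dots,y_r\in C\cap W^{\max C}_{S(H)}$.

For finite nonempty $L\in\mathcal L$, the answer at $C=L$ is *clear*, so Lemma 10(a) gives an empty final memory. For infinite $L$, $S(C)$ converges to an index $p$ for $L$. The first stage at which $W_p$ has an element above $n$ is a total computable function of $n$, and $g$ dominates it. So almost all answers are numbers. The final list enumerates $L-H$ and the answers are unbounded, so Lemma 10(b) applies.

(b) ⇒ (c) is immediate.

(c) ⇒ (a). Let $t_e(s)$ be $(e,s,0,0)$ if $s\in E_e$, and $\#$ otherwise. The class $\mathcal Q_1\cup\{content(t_e)\mid e\in\mathbb N\}$ is indexable, and it is in $Bem_1Txt$ by Lemma 6(a). Let $M$ witness that it is in $Tem_*Txt[A]$. Put $h(e,s)=1$ if the memory of $M(t_e[s+1])$ is empty, and $h(e,s)=0$ otherwise.

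If $E_e$ is finite, then $t_e$ ends in pauses. The memory therefore becomes constant, and hence empty. So $\lim_sh(e,s)=1$.

If $E_e$ is infinite and $h(e,s)=1$ infinitely often, then two initial segments with different largest levels both yield the final conjecture and an empty memory. Their contents conflict, contrary to Lemma 6(c) with $k=1$ and $r=2$. So $\lim_sh(e,s)=0$. By Theorem 1(b), $A$ is high. □ (*Theorem 15*)

If one permanent example is tolerated, the oracle need not be high.

**Theorem 16** If $A$ has PA degree, then $Bem_*Txt\subseteq Pem_{1,*}Txt[A]$. In particular, this inclusion holds for some low $A$.

*Proof.* Let $\mathcal L$ and $S$ be as in Definition 9. Consider the pairs $(H,\tau)$ in which $H$ is finite and $\tau$ is a finite sequence of distinct numbers outside $H$. Call a $\{0,1\}$-valued function $\chi$ on these pairs *admissible* iff

- $\chi(H,\tau)=1$ whenever $\tau$ is an initial segment of the standard list for $H$; and
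- $\chi(H,\tau)=\chi(H,\tau')=1$ only if one of $\tau,\tau'$ extends the other.

An admissible function exists: give the value $1$ to just those initial segments. Any violation of admissibility is witnessed by at most two values of $\chi$ and a finite computation. So the admissible functions are the paths through an infinite computable binary tree, and $A$ computes one of them, say $\chi$.

Let the list for $(H,i)$ be the union of all $\tau$ with $\chi(H,\tau)=1$. Its terms can be found by search, using $A$. Let $G(H,i,C)$ be the greatest length of such a $\tau$ with $content(\tau)\subseteq C$. Only finitely many $\tau$ have to be inspected.

Suppose that $L$ is finite and the last rule used is rule 3. Then $S(H)=S(L)$, so the standard list enumerates $L-H$ and the answer is $|L-H|$.

Suppose that $L$ is infinite. Since all answers are numbers, $H$ reaches a final value. Its standard list is an infinite enumeration of $L-H$, and therefore coincides with the list just defined. Hence the answers are unbounded.

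Lemma 10 and Theorem 1(c) complete the proof. □ (*Theorem 16*)

Finally, the condition on the oracle in Theorem 14 is exact. For $\mathcal L_k$, removing one permanent example within bounded memory is just as hard as removing all $k$.

**Proposition 17** If $A$ is high, then $\mathcal L_k\in Tem_kTxt[A]$.

*Proof.* Let $g\le_TA$ be dominant. The learner records a finite set $H$, initially empty, in its conjecture. An ordinary example $x$ with tag $e$ and level $s$ is handled by the first applicable rule.

1. If a query has appeared, or $H$ has a member of level at least $s$, add $x$ to $H$.
2. If $E_e$ has no member $s'$ with $s<s'\le g(s)$, move $x$ and the whole memory to $H$.
3. Otherwise, update the memory as in Lemma 6(a).

Until a query appears, the learner conjectures $B_e$. When $q=q(F_0,F_1)$ appears, it is recorded, and the memory is moved to $H$. From then on, the conjecture is $F_0\cup\{q\}$ if $H$ is a subset of $F_0$ containing all leaders of $F_0$, and $F_1\cup\{q\}$ otherwise.

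On a text for $F_j\cup\{q\}$, the memory ends empty, and $H$ converges to a subset of $F_j$ containing its leaders. For $j=0$, the final conjecture is clearly correct. For $j=1$, an error would put two different leaders on one track into $F_0\cap F_1$, and they would beat each other.

On a text for a finite $B_e$, an example of level $\max E_e$ eventually enters $H$. The first one enters by rule 2, which empties the memory. Only rule 1 is used afterwards, and $H$ converges.

On a text for an infinite $B_e$, domination implies that the test in rule 2 succeeds for only finitely many levels. The rule is used at most once per level, so the levels in $H$ stay bounded and $H$ converges. After the last use of rule 2, every stored example is displaced by one of higher level. □ (*Proposition 17*)

Two questions are not settled by these results.

**Problem 18**

(a) Which oracles $A$ satisfy $Bem_*Txt\subseteq Pem_{1,*}Txt[A]$? All high sets and all sets of PA degree do, and the computable sets do not.

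(b) If $A$ is high, is every class in $Bem_kTxt$ in $Tem_bTxt[A]$ for some finite $b$?

## 6 Conclusion

The number of examples that an incremental learner keeps forever is a resource in its own right. It gives a strict hierarchy between $Tem$-learning and $Bem$-learning, and no increase in memory size compensates for a lower place in that hierarchy. For indexable classes there is exactly one exception: with an unbounded store, a single permanent example is enough. By the separation of [JLMZ10], that example cannot in general be removed, and Theorem 15 identifies the oracles that can remove it.

The new lower bounds all use finite languages, so they do not bear on Problem 27 of [JLMZ10], which concerns classes of infinite languages. A natural next step is quantitative. Theorem 14 shows that the memory of a learner that saves a permanent example must be unbounded, and it would be interesting to know how slowly it can grow.
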